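# Two-Phase Grokking from Two Telescoping Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Grokking is generalization that arrives long after the training data have been fitted. The main theorem of Tikeng Notsawo, Dumas and Rabusseau (2025) explains it by two phases of subgradient descent with step size $\alpha$ and regularization strength $\beta$: the loss falls geometrically near the initialization, and the regularizer is then minimized in order $1/(\alpha\beta)$ further steps. We give a short proof with one telescoping sum per phase. The printed statement is false in some respects, so we prove a corrected one and justify each correction by a counterexample. Its "if and only if" must be an "if". Its second phase needs the convexity inequality that the original proof uses, and some control on how far away the minimizers are, which is automatic when the regularizer is a norm. Elsewhere our argument gives more than was claimed: the optimal memorization precision $\beta^2$, no need for the loss and the regularized objective to share a minimizer, and a lower bound of order $1/(\alpha\beta)$ on the delay.

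## 1. Introduction

A network trained by gradient descent may fit its training set early and generalize only much later. Power et al. (2022) named this behavior *grokking*. Several analyses attribute it to a small weight decay, which acts slowly once the loss is near zero (Lyu et al., 2024; Boursier et al., 2025; Xu et al., 2026).

Tikeng Notsawo, Dumas and Rabusseau (2025), cited below as TDR, extend this picture to any convex regularizer. To our knowledge, theirs is the only existing proof of their Theorem 2.1. It rests on three auxiliary theorems and ten lemmas. Most of that work establishes, and then exploits, the dominance of the loss gradient over the regularizer during memorization. The second phase uses the reverse dominance, which is assumed rather than derived.

Neither comparison is needed: *one descent inequality holds whichever term dominates, and it telescopes in two ways, once for each phase.*

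The paper makes three contributions.

(i) We prove the two-phase theorem from two short lemmas (Theorem 2.1).

(ii) The same lemmas give the optimal exponent in the memorization precision and a lower bound on the delay (Corollary 3.1). Both hold for nonconvex losses.

(iii) We identify the parts of the printed statement that cannot be proved, and refute each of them (Section 2.1, Propositions 4.2 and 4.3).

Section 2 states the theorem and compares it with the original. Section 3 concerns sharpness, Section 4 the hypotheses of the second phase, and Section 5 concludes. Earlier work is discussed in Appendix A. The entire proof of the theorem is in Appendix C.1.

## 2. Learning Dynamics: Fast Fitting and Slow Drift

Let $g:\mathbb R^p\to[0,\infty)$ be a loss whose minimum $0$ is attained and whose gradient $G$ is locally Lipschitz. (The proof in TDR takes $g\in C^2$.) Let the regularizer $h:\mathbb R^p\to[0,\infty)$ have a subgradient at every point, which is the same as being convex. We minimize $f=g+\beta h$ by

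$$x_{t+1}=x_t-\alpha F_t,\qquad F_t=G(x_t)+\beta H_t,\qquad H_t\in\partial h(x_t),\tag{1}$$

with any choice of subgradients. Write $\Theta_f$ and $\Theta_g$ for the sets of minimizers, $f^*=\inf f$, and $h_g^*=\inf_{\Theta_g}h$. For a step $t_1$ and an accuracy $\eta>0$, set

$$\Delta t(\eta,t_1)=\frac{\operatorname{dist}^2(x_{t_1},\Theta_f)}{\alpha\beta\eta}.$$

### 2.1. Motivating Example

Take $g(u,v)=u^2/2$, $h(u,v)=|v|$, $x_0=(1,3)$ and $\alpha,\beta<1$. Then $\Theta_f=\{0\}$ and $f^*=0$. Up to step $N=\lfloor 3/(\alpha\beta)\rfloor$,

$$u_t=(1-\alpha)^t,\qquad v_t=3-\alpha\beta t .$$

The motion is a geometric approach to $\Theta_g$ plus a drift of $\alpha\beta$ per step. Our proof bounds a general trajectory by the same two terms.

The example also shows that $\Delta t$ is not a necessary waiting time. We have $f(x_N)\le\frac12e^{-2\alpha N}+\alpha\beta^2=o(\beta)$. So for $\eta=1/4$ and small $\beta$, the accuracy $f-f^*\le\eta\beta/2$ is reached at step $N$. But if $x_0,\dots,x_{t_1}\in B(x_0,2)$, then $t_1<N$ and $\operatorname{dist}(x_{t_1},\Theta_f)\ge1$. Hence $\Delta t(\eta,t_1)\ge4/(\alpha\beta)>N$.

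### 2.2. Theoretical Results

Write $g_t=g(x_t)$. The local hypothesis on the loss is the Chatterjee–Łojasiewicz (CL) condition (Chatterjee, 2022):

$$4g_0<r^2\chi,\qquad\chi=\inf_{x\in B(x_0,r),\ g(x)\ne0}\frac{\|G(x)\|^2}{g(x)}.\tag{2}$$

It holds in the example above with $r=\chi=2$.

**Theorem 2.1.** *Suppose that $g_0>0$ and that (2) holds for some $r>0$. Fix $R\ge0$. There are positive constants $\alpha_{\max},\beta_{\max},c,L$ and $C'=8L^2$, depending only on $g,h,x_0,r,R$, with the following property. Let $0<\alpha<\alpha_{\max}$, $0<\beta<\beta_{\max}$ and $\epsilon\ge2L^2\beta^2/\chi$, and put*

$$t_1=\max\left\{0,\left\lceil\frac{\log(\epsilon/g_0)}{\log(1-\alpha\chi/4)}\right\rceil\right\},\qquad T=t_1+\frac{c}{\alpha\beta}.$$

*(a) **Memorization.** For all $t\le T$, we have $x_t\in B(x_0,r)$. For $t_1\le t\le T$, we have $g(x_t)\le\epsilon$ and $\|G(x_t)\|^2\le2L\epsilon$.*

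*(b) **Regularization.** Assume in addition:*

- *(S) each $F_t$ is a subgradient of $f$ at $x_t$, as is the case when $g$ is convex;*
- *(R) $\Theta_f\neq\emptyset$ and $\operatorname{dist}(x_0,\Theta_f)\le R$.*

*Then, for every $\eta>0$ and every integer $t_2>t_1+\Delta t(\eta,t_1)$,*

$$\min_{t_1\le t\le t_2}\big(f(x_t)-f^*\big)\le\frac{(\eta+C'\alpha\beta)\beta}{2},\qquad\min_{t_1\le t\le t_2}\big(h(x_t)-h_g^*\big)\le\frac{\eta+C'\alpha\beta}{2}.\tag{3}$$

*Proof Sketch.* Put $\psi_t=\sqrt{\chi g_t+\beta^2L^2}$. For a constant $\theta$ as close to $1$ as we like, the descent inequality gives

$$\theta\|x_{t+1}-x_t\|\le\tfrac2\chi(\psi_t-\psi_{t+1})+\alpha\beta L .$$

Summing keeps the iterates in the ball for order $1/(\alpha\beta)$ steps, far longer than the loss needs to decay. For $z\in\Theta_f$, the descent inequality also gives

$$2\alpha\big(f(x_{t+1})-f^*\big)\le\|x_t-z\|^2-\|x_{t+1}-z\|^2+C'\alpha^2\beta^2,$$

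and summing proves (3). See Appendix C.1 for the full proof. ∎

**Comparison with the printed statement.** Part (a) contains the first assertion of TDR's Theorem 2.1, with exponent $C=2$ in their condition $\epsilon=\Omega(\beta^C)$. It uses neither (S) nor (R). Their printed bound on $t_1$ has a stray minus sign, and we follow the formula in their proof.

Part (b) has their threshold $\Delta t$ and their error terms, and it drops their assumption $\Theta_f\cap\Theta_g\ne\emptyset$. It departs from their second assertion in three ways.

1. TDR write "if and only if", and state the bound on $h$ as an equality. Section 2.1 refutes the "only if". The equality cannot hold for two values of $\eta$ at the same large $t_2$. The equivalence computed in their proof describes when an *upper bound* on the error falls below the target. Corollary 3.1 is a valid converse.
2. Hypothesis (S) is missing from their statement, but their Appendix C.1 writes $F\in\partial f$ and uses the resulting inequality. Without (S) the assertion is false (Proposition 4.2).
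3. Hypothesis (R) replaces their unproved claim that $\|F_t\|=O(\beta)$ for all $t\ge t_1$. It is automatic for norms and under their assumption $\Theta_f\cap\Theta_g\ne\emptyset$ (Proposition 4.1). It cannot simply be deleted (Proposition 4.3). If their claim is granted instead, our proof does not need (R) (Remark C.3).

## 3. Beyond the Upper Bound

### 3.1. Length of the Delay

Grokking requires the second phase to be slow. The first telescoping sum proves this as well.

**Corollary 3.1.** *In the setting of Theorem 2.1, without assuming (S) or (R), let*

$$\Gamma=h(x_{t_1})-h_g^*-\tfrac12(\eta+C'\alpha\beta)-5L\sqrt{\epsilon/\chi}.$$

*If either inequality in (3) holds for some $t_2\ge t_1$, then*

$$t_2-t_1\ge\frac1{\alpha\beta}\min\left\{c,\frac{\Gamma}{2L^2}\right\}.$$

*Proof.* Appendix C.2. ∎

Suppose the memorizing solution is suboptimal for $h$, so that $\Gamma$ stays above a positive constant. Under (S) and (R), and for fixed $\eta$, the delay is then $\Theta(1/(\alpha\beta))$.

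### 3.2. Precision of Memorization

The exponent $2$ cannot be increased. Take $g(x)=x^2/2$, $h(x)=|x-2|$, $x_0=1$ and $r=2$. For $\alpha,\beta<1$ the iterates are $x_t=\beta+(1-\alpha)^t(1-\beta)$, so $g(x_t)\ge\beta^2/2$ for every $t$.

## 4. General Losses and Regularizers

**When the minimizers stay close.** The next result covers the $\ell_1$, $\ell_2$ and nuclear norms, as well as weight decay.

**Proposition 4.1.** *If $h$ has bounded sublevel sets, or if $\Theta_f\cap\Theta_g\ne\emptyset$ for some $\beta>0$, then a single $R$ satisfies (R) for all $\beta>0$.*

*Proof.* Appendix C.3. ∎

**When a hypothesis is removed.** Say that *the second phase fails* for $(g,h,x_0,r)$ if (2) holds and, for every $C'$, there are arbitrarily small $\alpha,\beta$ and a run of (1) with the following property. For every $t_1$ such that $x_0,\dots,x_{t_1}\in B(x_0,r)$, the first inequality in (3) is false for some $\eta>0$ and some $t_2>t_1+\Delta t(\eta,t_1)$.

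**Proposition 4.2.** *The second phase fails for a smooth nonconvex $g$ with $h(x)=|x|$, although $\Theta_f=\{0\}\subset\Theta_g$ for all $\beta$.*

**Proposition 4.3.** *The second phase fails for a convex quadratic $g$ and a convex $h$, although $\Theta_f\ne\emptyset$ for all $\beta\in(0,1)$.*

*Proof.* Appendices C.4 and C.5. ∎

## 5. Discussion and Conclusion

Both phases follow from the descent inequality, with no need to locate the moment when the regularizer takes over. The CL condition alone gives fast memorization and a plateau of order $1/(\alpha\beta)$ steps. Reaching the global optimum afterwards requires information from outside the CL ball. For a nonlinear network, therefore, the theorem establishes the plateau, but the eventual minimization of the regularizer needs a further argument.

## Impact Statement

This work concerns the proof of an optimization theorem and introduces no new model or training method.

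---

# Appendix

## A. Related Works

**Grokking.** The setting, the two-phase statement and the threshold $\Delta t$ are due to TDR. Lyu et al. (2024) treat homogeneous networks with large initialization. Boursier et al. (2025) describe gradient flow with vanishing weight decay as a fast phase followed by a Riemannian flow on a manifold of minimizers. Xu et al. (2026) prove grokking, including its statistical side, for ridge regression. These three works concern the squared Euclidean norm.

**Trajectory Length.** Bounding each step by the decrease of a concave function of the loss is Łojasiewicz's trapping argument. See Absil et al. (2005) for a discrete version and Frankel et al. (2014) for one with errors. Oymak and Soltanolkotabi (2019) use the square root of the loss as a potential, and Chatterjee (2022) proves convergence under (2) when $\beta=0$. Lemma C.1 belongs to this family. Adding a constant under a square root is also a familiar device. Here the constant is matched to the size of the regularizer, so that one estimate holds both before and after memorization.

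**Inexact Gradients.** If $\beta H_t$ is viewed as a gradient error, the loss recursion (7) and its floor of order $\beta^2$ are known. Polyak et al. (2022) derive them by the same expansion of a square and note that the floor is optimal. They also bound the displacement by a constant plus a term linear in time. In our notation their constant is $8\sqrt{Lg_0}/\chi$, whereas (2) guarantees only $r>2\sqrt{g_0/\chi}$. Their estimate therefore does not keep the iterates in the CL ball, and (8) does.

**Composite Objectives.** Lemma C.2 is a deterministic, local form of Lan's (2012) estimate for a smooth plus a nonsmooth convex function. The idea of evaluating $f$ at the next iterate comes from that analysis. Grimmer (2017) gives other subgradient bounds without a global Lipschitz constant.

## B. Notations

- $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is the closed ball.
- $s_+=\max\{s,0\}$ and $\log_+s=(\log s)_+$.
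- $\xi\in\partial\varphi(x)$ means that $\varphi(y)\ge\varphi(x)+\langle\xi,y-x\rangle$ for all $y$. This is also the definition in TDR.

## C. Proofs

We use one external fact: the subgradients of a finite convex function on $\mathbb R^p$ are uniformly bounded on each compact set (Rockafellar, 1970, Theorem 24.7).

### C.1. Proof of Theorem 2.1

**Constants.** Let $K=B(x_0,3r+2R)$. Choose $L\ge1$ that bounds $\|G\|$, the Lipschitz constant of $G$, and the norms of all subgradients of $h$ on $B(x_0,3r+2R+1)$. Then $h$ is $L$-Lipschitz on that ball. Integrating $G$ along a segment gives the descent inequality

$$g(x+d)\le g(x)+\langle G(x),d\rangle+\tfrac L2\|d\|^2\qquad(x\in K,\ \|d\|\le1).\tag{4}$$

Taking $d=-G(x)/L$ and using $g\ge0$, we get

$$\|G\|^2\le2Lg\ \text{ on }K,\qquad\text{and hence}\qquad\chi\le2L.\tag{5}$$

By (2), there is $\theta\in[\frac12,1)$ with $\kappa:=\theta r-2\sqrt{g_0/\chi}>0$. Set $\alpha_{\max}=(1-\theta)/L$ and $c=\kappa/(2L)$.

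By (5) we have $\alpha\chi\le1$ and $\epsilon\ge\beta^2$, so $\alpha t_1\le1+\frac4\chi\log_+(g_0/\beta^2)$. Since $\beta\log\beta\to0$, we can choose $\beta_{\max}\le1$, independently of $\alpha$ and $\epsilon$, so that $\beta L(2/\chi+\alpha t_1)\le\kappa/2$ for all $\beta<\beta_{\max}$. Equivalently,

$$\beta L\,(2/\chi+\alpha T)\le\kappa.\tag{6}$$

A step of (1) from a point of $K$ has length at most $2\alpha L\le1$, so (4) applies to it. Lemmas C.1 and C.2 below are stated with these constants.

**Memorization.** Let $t\le T$, and suppose that $x_0,\dots,x_{t-1}\in B(x_0,r)$. Sum inequality (8) of Lemma C.1, then use $\psi_0\le\sqrt{\chi g_0}+\beta L$ and (6):

$$\theta\|x_t-x_0\|\le\frac{2\psi_0}{\chi}+\alpha\beta Lt\le2\sqrt{g_0/\chi}+\kappa=\theta r.$$

By induction, $x_t\in B(x_0,r)$ for all $t\le T$.

For these $t$, inequality (7) and $\beta^2L^2\le\chi\epsilon/2$ give $g_{t+1}\le(1-\alpha\chi/4)\max\{g_t,\epsilon\}$. Therefore

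$$g_t\le\max\{\epsilon,\ (1-\alpha\chi/4)^tg_0\},$$

and the right side equals $\epsilon$ once $t\ge t_1$. The gradient bound follows from (5). This proves (a).

**Regularization.** Let $z$ be a point of the closed set $\Theta_f$ nearest to $x_{t_1}$, and let $D=\|x_{t_1}-z\|$. By (a) and (R), $D\le r+R$, so $B(z,D)\subset K$.

Suppose that the first inequality in (3) fails. If $t_1\le t<t_2$ and $x_t\in B(z,D)$, then Lemma C.2 gives

$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-\alpha\beta\eta,$$

so $x_{t+1}\in B(z,D)$ too. By induction this holds at all these steps. Summing gives $(t_2-t_1)\alpha\beta\eta\le D^2$, which contradicts $t_2>t_1+\Delta t(\eta,t_1)$.

Finally, $\beta h\le f$ and $f^*\le\inf_{\Theta_g}f=\beta h_g^*$. Hence $\beta(h-h_g^*)\le f-f^*$, and the first inequality in (3) implies the second. This proves (b). ∎

**Lemma C.1 (Loss and step length).** *Let $\psi_t=\sqrt{\chi g_t+\beta^2L^2}$. If $x_t\in B(x_0,r)$, then*

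$$g_{t+1}\le(1-\alpha\chi/2)\,g_t+\alpha\beta^2L^2/2,\tag{7}$$

$$\theta\|x_{t+1}-x_t\|\le\tfrac2\chi(\psi_t-\psi_{t+1})+\alpha\beta L.\tag{8}$$

*Proof.* Insert the identity $2\langle G(x_t),F_t\rangle=\|G(x_t)\|^2+\|F_t\|^2-\beta^2\|H_t\|^2$ into (4) with $d=-\alpha F_t$. Since $\|G(x_t)\|^2\ge\chi g_t$ and $1-\alpha L\ge\theta^2$,

$$g_t-g_{t+1}\ge\frac\alpha2\left(\chi g_t+\theta^2\|F_t\|^2-\beta^2L^2\right).$$

Dropping the middle term gives (7). Keeping it gives

$$\frac{2\psi_t(\psi_t-\psi_{t+1})}{\chi}\ \ge\ \frac{\psi_t^2-\psi_{t+1}^2}{\chi}\ \ge\ \frac\alpha2\left(\psi_t^2+\theta^2\|F_t\|^2\right)-\alpha\beta^2L^2\ \ge\ \psi_t\big(\alpha\theta\|F_t\|-\alpha\beta L\big).$$

The first and last steps use $a^2+b^2\ge2ab$, and the last also uses $\psi_t\ge\beta L$. Divide by $\psi_t>0$ to get (8). ∎

**Lemma C.2 (Distance to a minimizer).** *If $x_t\in K$, $F_t\in\partial f(x_t)$ and $z\in\Theta_f$, then*

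$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\alpha\big(f(x_{t+1})-f^*\big)+8L^2\alpha^2\beta^2.$$

*Proof.* Expanding the square and using $F_t\in\partial f(x_t)$,

$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\alpha\big(f(x_t)-f^*\big)+\alpha^2\|F_t\|^2.\tag{9}$$

Let $d=-\alpha F_t$. As $h$ is $L$-Lipschitz and $\|H_t\|\le L$, we have $h(x_{t+1})\le h(x_t)+\langle H_t,d\rangle+2L\|d\|$. Add $\beta$ times this to (4) and use $\alpha L\le\frac12$:

$$f(x_{t+1})-f(x_t)\le-\tfrac34\alpha\|F_t\|^2+2\alpha\beta L\|F_t\|\le-\tfrac12\alpha\|F_t\|^2+4\alpha\beta^2L^2.$$

Multiply by $2\alpha$ and add to (9). The terms in $\|F_t\|^2$ cancel. ∎

This completes the proof of Theorem 2.1.

**Remark C.3.** Suppose that (S) holds, that $\Theta_f\neq\emptyset$, and that $\|F_t\|^2\le C'\beta^2$ for some constant $C'$ and all $t\ge t_1$, as TDR assume. Then (9) can replace Lemma C.2 in the proof of (b). Since (9) does not require $x_t\in K$, the conclusion (3) holds with that $C'$ and without (R).

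### C.2. Proof of Corollary 3.1

The first inequality in (3) implies the second. So in either case some $t\in[t_1,t_2]$ satisfies $h(x_t)-h_g^*\le\frac12(\eta+C'\alpha\beta)$. If $t>T$, the claim holds.

Otherwise, sum (8) from $t_1$ to $t-1$. Since $\theta\ge\frac12$ and $\psi_{t_1}^2\le\frac32\chi\epsilon$,

$$h(x_{t_1})-h(x_t)\le L\|x_t-x_{t_1}\|\le5L\sqrt{\epsilon/\chi}+2L^2\alpha\beta(t-t_1).$$

Hence $\Gamma\le2L^2\alpha\beta(t_2-t_1)$. ∎

### C.3. Proof of Proposition 4.1

If $h$ has bounded sublevel sets, so does $f$, and $\Theta_f\ne\emptyset$. Every $z\in\Theta_f$ satisfies $\beta h(z)\le f^*\le\beta h_g^*$. Thus $\Theta_f$ lies in the bounded set $\{h\le h_g^*\}$, which does not depend on $\beta$.

Now let $z\in\Theta_f\cap\Theta_g$ for some $\beta$. Then $G(z)=0$, so for any $y$ and $s\downarrow0$,

$$0\le f(z+s(y-z))-f(z)\le o(s)+\beta s\,(h(y)-h(z)).$$

Hence $z$ minimizes $h$ as well as $g$. It belongs to $\Theta_f$ for every $\beta$, and $R=\|x_0-z\|$ works. ∎

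### C.4. Proof of Proposition 4.2

Take $g(x)=\sin^2x$, $h(x)=|x|$, $x_0=\pi+0.1$ and $r=\frac12$. Then $\chi=4\cos^2(0.6)>2$ and $4g_0<0.04$, so (2) holds. Also $\Theta_f=\{0\}$ and $f^*=0$.

Let $\alpha\le\frac12$ and $\beta\le1$. On $I=[3\pi/4,5\pi/4]$ the update is $x\mapsto x-\alpha(\sin2x+\beta)$. This map is nondecreasing and sends both endpoints into $I$, so the iterates stay in $I$. Therefore $f(x_t)-f^*>2\beta$ for all $t$. If $\eta=1$ and $C'\alpha\beta\le1$, the first inequality in (3) fails for every $t_2$. ∎

### C.5. Proof of Proposition 4.3

We make the minimizers recede as $\beta\to0$ and place steep walls along the way to them.

**Construction.** Write $x=(u,v,w)$, and take $g=w^2/2$, $x_0=(0,0,1)$ and $r=2$. Then $\chi=2$ and (2) holds. The function $\phi(v)=\log(1+e^{-v})$ is convex, is $1$-Lipschitz, and decreases to $0$. For positive integers $k_5<k_6<\cdots$ chosen below, set

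$$h=(1-w)_++(\phi(v)-w)_++\sum_{n\ge5}k_n(\ell_n)_+,\qquad\ell_n=2nv-n^2-u.$$

The sum is locally finite, so $h$ is finite and convex. Call wall $n$ *active* where $\ell_n>0$. No wall is active on $B(x_0,2)$. We select subgradients by taking the derivative of $s_+$ to be $0$ at $s=0$.

**Minimizers.** For $0<\beta<1$,

$$f\ge\beta-\tfrac12\beta^2+\tfrac12(w-\beta)^2+\beta(\phi(v)-w)_+ .$$

Define $V$ by $\phi(V)=\beta$, and let $z_\beta=(V^2,V,\beta)$. Since $\ell_n\le v^2-u$, no wall is active at $z_\beta$. So $f(z_\beta)=\beta-\frac12\beta^2=f^*$, whatever the $k_n$ are. Moreover,

$$\phi(v)\ge2\beta\quad\Longrightarrow\quad f-f^*\ge\tfrac12(w-\beta)^2+\beta(2\beta-w)\ge\tfrac12\beta^2.\tag{10}$$

**Parameters.** Put $\beta_n=\phi(n+1)/2$ and $\eta_n=\beta_n/2$. Recursively, choose $\alpha_n\in(0,1/n]$ with $\alpha_n\sum_{m<n}k_m\le\frac12$. Then choose $k_n$ larger than all earlier $k_m$ and than

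$$\frac{(2+\|x_0-z_{\beta_n}\|)^2}{\alpha_n\beta_n\eta_n}.$$

Run (1) with $(\alpha,\beta)=(\alpha_n,\beta_n)$, and let $x_0,\dots,x_{t_1}\in B(x_0,2)$. The step $t_2=t_1+k_n$ exceeds $t_1+\Delta t(\eta_n,t_1)$.

**Dynamics.** We claim that $v_t\le n+1$ for all $t\le t_2$. Each step raises $v$ by at most $\alpha\beta\le1$. Let $\tau$ be the first time at which $v_\tau\ge n$ or some wall $m\ge n$ is active. If there is no such time, the claim holds.

Before $\tau$, the coordinate $u$ increases only when a wall $m<n$ is active. This requires $u<2mn-m^2\le n^2-1$, and the increase is at most $\frac12$. Hence $u_\tau<n^2$, so $v_\tau\ge n$ would make wall $n$ active. In both cases, then, some wall $m\ge n$ is active at time $\tau$. In particular $\tau>t_1$.

We have $v_\tau\le n+1$, and the next step lowers $v$ by at least $\alpha\beta(2mk_m-1)\ge\alpha\beta k_n$. So $v_t\le n+1$ up to time $\tau+k_n>t_2$, which proves the claim.

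By (10), $f(x_t)-f^*\ge\frac12\beta_n^2$ for all $t\le t_2$. The bound in (3) equals $\frac12\beta_n^2(\frac12+C'\alpha_n)$, which is smaller for large $n$. Since $\alpha_n,\beta_n\to0$, the second phase fails. ∎
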